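# Sensitivity Bounds without Factor Identification in Multi-Treatment Causal Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a study with $k$ simultaneous treatments and at most $m$ unmeasured confounders, a factor model for the treatments can bound the confounding bias. Existing bounds assume that the factor model is identified. The usual conditions for this require $k\ge 2m+1$, and generic identification requires about $m+\sqrt{2m}$ treatments. We ask how many treatments are needed for the bounds alone, and show that for $m\ge2$ the answer is $m+3$. With fewer, some effect is unbounded for every choice of loadings. With $m+3$, all effects are bounded on an open set of models, although for $m\ge4$ almost none of these models is identified. The open set surrounds the models with smooth cyclic confounders and a strictly concave spectrum. We also give the sharp bound in closed form for $m+2$ treatments, an eigenvalue bound that requires no factor analysis, and an extension to binary treatments.

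## 1 Introduction

Dependence among simultaneous treatments carries information about their unmeasured common causes (Wang and Blei, 2019), although not enough to identify causal effects (D'Amour, 2019). Zheng, D'Amour and Franks (2021) showed that it can be enough to bound them. When the treatments follow an identified factor model, every treatment contrast has a finite ignorance region, even if confounders explain all of the residual outcome variance. No such bound exists for a single treatment (Cinelli and Hazlett, 2020).

Zheng et al. obtain identification from the row-deletion condition of Anderson and Rubin (1956), which requires $k\ge2m+1$. They offer this inequality as a guide to the number of treatments that suffice. The same condition is used by Miao et al. (2023) and Kang et al. (2023). The best generic identification results weaken it to the bound of Ledermann (1937), $\binom{k-m}{2}\ge m$. Under this bound almost every model is locally identified (Shapiro, 1985), and under the strict inequality almost every model is globally identified (Bekker and ten Berge, 1997). Past the bound, parameters outnumber covariances. When identification fails, both Zheng et al. and Kang et al. return to specifying the treatment–confounder dependence by hand.

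However, a finite bound does not obviously require an identified factor model. One can maximize the bias over all factor models that fit the data, and the maximum may be finite even when there is a continuum of them. This raises the question studied here: *how many treatments does it take to bound the bias, as opposed to identifying the confounder model?*

We show that the two requirements separate. For $m\ge 2$, all effects are bounded on a set of models of positive measure if and only if $k\ge m+3$. They are bounded for almost every model if and only if the Ledermann bound holds. The main tool is an eigenvalue inequality for the precision matrix of the treatments, weighted by squared distances. It also yields globally identified factor models with $k-3$ factors for every $k\ge4$.

Section 2 reduces the question to a matrix completion problem, and Section 3 states the threshold. Section 4 solves the case $k=m+2$. Section 5 develops the eigenvalue bounds and applies them to smooth confounders. Section 6 treats binary treatments, and Section 7 gives two examples. Proofs are in Appendix A.

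## 2 Preliminaries

### 2.1 Setup

We use the linear Gaussian model of Zheng et al. (2021, Section 3):

$$U\sim N(0,I_m),\qquad T=BU+\epsilon_t,\qquad Y=\tau^\top T+\gamma^\top U+\epsilon_y. \tag{1}$$

Here $U$, $\epsilon_t$ and $\epsilon_y$ are independent and Gaussian, and $\Lambda=\operatorname{Var}(\epsilon_t)$ is a positive diagonal $k\times k$ matrix. The loading matrix $B$ may have any rank, so $m$ is an upper bound on the number of confounders. "Almost every" refers to Lebesgue measure on $(B,\Lambda)$.

The data identify $\Sigma=BB^\top+\Lambda$, the regression coefficients $\tau_{\text{naive}}$ of $Y$ on $T$, and the residual variance $\sigma^2_{y|t}>0$. For a contrast $c=t_1-t_2$, the estimand is $\text{PATE}_{t_1,t_2}=\tau^\top c$.

For a symmetric matrix $X$, we write $\operatorname{off}(X)$ for $X$ with its diagonal set to zero, $X_S$ for the principal submatrix on $S$, and $X_{-j}$ for the one that omits $j$. The eigenvalues are $\lambda_1(X)\ge\lambda_2(X)\ge\cdots$, the operator norm is $\|X\|$, and $\circ$ is the entrywise product.

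### 2.2 Sensitivity Analysis

Let $\mu_{u|t}$ and $\Sigma_{u|t}$ be the mean and variance of $U$ given $T=t$. Fix a limit $\mathcal R^2\in(0,1]$ on the fraction of residual outcome variance explained by $U$. For given $(B,\Lambda)$, Theorem 1 of Zheng et al. shows that the effects compatible with the data fill the interval

$$\tau_{\text{naive}}^\top c\ \pm\ \sigma_{y|t}\,\mathcal R\,\big\|\Sigma_{u|t}^{-1/2}(\mu_{u|t_1}-\mu_{u|t_2})\big\|_2. \tag{2}$$

The sharp ignorance region is the union of these intervals over all $(B,\Lambda)$ with $BB^\top+\Lambda=\Sigma$.

### 2.3 Partial Identification and Diagonal Completions

Let $A=-\operatorname{off}(\Sigma^{-1})$. The entry $A_{ij}$ is a positive multiple of the partial correlation of $T_i$ and $T_j$ given the other treatments. A *completion* of $A$ is a positive semidefinite matrix $M$ with $\operatorname{off}(M)=A$. Let $\mathcal M_m(A)$ be the set of completions of rank at most $m$, and define

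$$b_m(c)=\sup_{M\in\mathcal M_m(A)}c^\top Mc. \tag{3}$$

**Proposition 1.** *The map $\Lambda\mapsto M=\Lambda^{-1}-\Sigma^{-1}$ is a bijection from the noise covariances compatible with $\Sigma$ onto $\mathcal M_m(A)$, and the squared norm in (2) equals $c^\top Mc$. Hence the sharp ignorance region is an interval with midpoint $\tau_{\text{naive}}^\top c$ and half-width $\sigma_{y|t}\mathcal R\sqrt{b_m(c)}$.*

*Proof.* See Appendix A.1.

We call effect $j$ *bounded* if $b_m(e_j)<\infty$, where $e_j$ is the $j$th coordinate vector. Since $c^\top Mc=c^\top Ac+\sum_jc_j^2M_{jj}$ and $M_{jj}\ge0$, a contrast has a finite ignorance region exactly when every effect in its support is bounded.

The correspondence between $\Lambda$ and $M$ is classical. Ning et al. (2015) call it the dual decomposition in the Frisch scheme. That literature is mainly concerned with the least possible rank: Reiersøl (1941) characterized when it equals $k-1$, and Guttman (1954) gave lower bounds. Klepper and Leamer (1984) used Reiersøl's sign condition to bound regression coefficients when all variables are measured with error. Our concern is whether the completions of a given rank form a bounded set.

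## 3 Confounding Bias and the Number of Treatments

**Theorem 1.** *Assume model (1) with $m\ge2$.*

*(a) If $k\le m+1$, no effect is bounded, whatever the value of $(B,\Lambda)$.*

*(b) If $k=m+2$, some effect is unbounded for every $(B,\Lambda)$. At most two effects are bounded for almost every $(B,\Lambda)$, and exactly two are bounded on a nonempty open set.*

*(c) If $k\ge m+3$, all effects are bounded on a nonempty open set of $(B,\Lambda)$.*

*(d) Let $k\ge m+3$. If $\binom{k-m}2\ge m$, all effects are bounded for almost every $(B,\Lambda)$. If $\binom{k-m}2<m$, there is a nonempty open set on which no effect is bounded, and for almost every $(B,\Lambda)$ the set $\mathcal M_m(A)$ contains a manifold of dimension $m-\binom{k-m}2$.*

*Proof.* See Appendix A.7.

The first assertion of (d) is a classical dimension count, included for comparison. Parts (c) and (d) together show that bounds do not require identification. When $k=m+3$, almost every model in the open set of (c) belongs to an $(m-3)$-dimensional family of observationally equivalent models, and the bias is bounded over all of them.

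With twenty confounders, row deletion requires 41 treatments and the Ledermann bound requires 27. Bounds on all effects first become possible at 23.

The next result identifies what the data must show for a given effect to be bounded.

**Proposition 2.** *Let $k>m$. Effect $j$ is bounded if $\operatorname{Var}(T_{-j}\mid T_j)$ is not the sum of a nonnegative diagonal matrix and a positive semidefinite matrix of rank at most $m-1$. For almost every $(B,\Lambda)$ the converse also holds.*

*Proof.* See Appendix A.3.

The bias for $T_j$ can diverge only if $T_j$ is nearly a function of the confounders, in which case conditioning on $T_j$ removes one factor. A finite bound therefore comes from rejecting $m-1$ factors for the remaining treatments. This can be possible even when $m$ factors cannot be identified.

## 4 Sharp Bounds with $m+2$ Treatments

Call a triple $S=\{i,j,l\}$ *positive* if $A_{ij}A_{jl}A_{li}>0$. For such a triple there is a vector $w_S$ supported on $S$, unique up to sign, whose pairwise products are $A_{ij}$, $A_{jl}$ and $A_{li}$. Its entries satisfy $(w_S)_j^2=A_{ij}A_{jl}/A_{il}$.

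**Theorem 2.** *Assume model (1) with $k=m+2\ge4$, and suppose that no off-diagonal entry of $A$ is zero. Then positive triples exist, and their intersection $J$ has at most two elements. Effect $j$ is bounded if and only if $j\in J$. For $c$ supported on $J$,*

$$b_m(c)=\max_{S\text{ positive}}(w_S^\top c)^2. \tag{4}$$

*In particular, for $j\in J$ we have $b_m(e_j)=\max A_{ja}A_{jb}/A_{ab}$, where the maximum is over distinct $a,b\ne j$.*

*Proof.* See Appendix A.4.

Each term in (4) is the bound of Zheng et al. for three treatments and one confounder, with the other treatments entered as covariates. Thus the worst case over $m$ confounders equals the worst of these one-confounder analyses.

The theorem also applies to larger studies. A principal submatrix of $M\in\mathcal M_m(A)$ has rank at most $m$, so a finite value of (4) computed from any $m+2$ rows and columns of $A$ is a valid bound.

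## 5 Sensitivity Analysis via Distance Weighting

### 5.1 Eigenvalue Bounds

Assign to each treatment a point $z_i$ in a Euclidean space, and let $D_{ij}=\|z_i-z_j\|_2^2$. The points might be times or locations, but any choice is valid. Because $D$ has zero diagonal, every completion $M$ satisfies $M\circ D=A\circ D$. This matrix is therefore identified even when $M$ is not.

**Theorem 3.** *Let $k>m$, let $H=A\circ D$, and let $M\in\mathcal M_m(A)$.*

*(a) Let $a=(A_{ij})_{i\ne j}$. If $\lambda_m(H_{-j})>0$, then*

$$M_{jj}\le b_m(e_j)\le\frac{\lambda_1\big((aa^\top)\circ D_{-j}\big)}{\lambda_m(H_{-j})}. \tag{5}$$

*(b) Suppose that $H$ has $m$ positive eigenvalues and a null vector $f\in\mathbb C^k$ with no zero entry. Then $M$ is the only element of $\mathcal M_m(A)$, and $M_{jj}=-(Af)_j/f_j$.*

*Proof.* See Appendix A.5.

Both parts rest on the fact that $H$ is nonpositive on the kernel of every completion. It follows that the number of confounders is at least the number of positive eigenvalues of $H$. For equidistant points this is a form of Guttman's (1954) bound. The freedom to choose the points is what allows us to reach $k=m+3$.

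### 5.2 Bounds under Smooth Confounding

Place the treatments on a cycle at angles $\theta_j=2\pi j/k$, as one would for exposures in successive months. Let the confounders load on the $m$ lowest frequencies $\omega_n=n-(m+1)/2$. Given variances $s_1,\dots,s_m>0$ with $s_n=s_{m+1-n}$, set

$$\Sigma^\circ=I+L,\qquad L_{jl}=\frac1k\sum_{n=1}^ms_n\cos\{\omega_n(\theta_j-\theta_l)\}. \tag{6}$$

The matrix $L$ is positive semidefinite of rank $m$, with nonzero eigenvalues $s_n$. The fraction of variance at frequency $\omega_n$ due to confounding is $\rho_n=s_n/(1+s_n)$. Put $\rho_0=\rho_{m+1}=0$. We say that the spectrum is *strictly concave* if

$$h=\min_{1\le n\le m}(2\rho_n-\rho_{n-1}-\rho_{n+1})>0 .$$

Write $M^\circ=I-(\Sigma^\circ)^{-1}$ and $A^\circ=\operatorname{off}(M^\circ)$.

**Theorem 4.** *Let $k\ge m+3$ and let the spectrum in (6) be strictly concave. Then $\mathcal M_m(A^\circ)=\{M^\circ\}$. More generally, if $\eta=\|A-A^\circ\|\le h/(20k)$, then every $M\in\mathcal M_m(A)$ satisfies*

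$$\|M-M^\circ\|\le6\sqrt{k\eta/h}. \tag{7}$$

*Proof.* See Appendix A.6.

Smoothness here is a property of the data-generating process, and the analyst does not assume it. The competing models in $\mathcal M_m(A)$ have arbitrary loadings and arbitrary unequal noise variances. By (7), for any $m$-factor model near (6), the sharp ignorance region is close to the one that would apply if $(B,\Lambda)$ were known.

Strict concavity cannot be weakened to concavity.

**Proposition 3.** *If $s_1=\cdots=s_m$ in (6) and $m<k\le2m$, then no effect is bounded.*

*Proof.* See Appendix A.6.

A flat spectrum thus needs at least the $2m+1$ treatments of the row-deletion condition. Any strictly concave spectrum on the same frequencies needs only $m+3$.

## 6 Binary Treatments

For binary treatments, Zheng et al. work with confounders that are conditionally Gaussian with constant variance. When this holds exactly, the same completion problem arises.

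**Proposition 4.** *Let $T\in\{0,1\}^k$ have a positive mass function $p$. Suppose that the treatments are independent given $U\in\mathbb R^m$, and that $U\mid T=t\sim N(\mu_{u|t},\Sigma_{u|t})$ with $\Sigma_{u|t}$ invertible and constant in $t$. Then the log odds ratio $A_{ij}$ of $T_i$ and $T_j$ given the other treatments does not depend on their values. As the latent model ranges over all those of this form that yield $p$, the squared norm in (2) ranges over exactly the functions $c^\top Mc$ with $M\in\mathcal M_m(A)$.*

*Proof.* See Appendix A.8.

The calculation is a version of the Dutch identity of Holland (1990). For an outcome $Y=g(T)+\gamma^\top U+\epsilon_y$ with independent Gaussian noise, the ignorance region again has half-width $\sigma_{y|t}\mathcal R\sqrt{b_m(c)}$. The proofs of Theorems 2–4 use only the set $\mathcal M_m(A)$, so these theorems hold with conditional log odds ratios as the entries of $A$.

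## 7 Examples

**Four treatments and two confounders.** This case violates the Ledermann bound. Take

$$\Sigma^{-1}=\begin{pmatrix}5&-1&1&1\\-1&5&1&2\\1&1&5&1\\1&2&1&5\end{pmatrix}.$$

The positive triples are $\{1,2,3\}$ and $\{1,2,4\}$, and a two-factor model exists by Lemmas 1 and 2 in the appendix. Theorem 2 gives $b_2(e_1)=\max(1,\tfrac12)=1$ and $b_2(e_2)=\max(1,2)=2$. The sign of the first effect is therefore robust to any two confounders whenever $|\tau_{\text{naive},1}|>\sigma_{y|t}$. The third and fourth effects are unrestricted.

**Twelve treatments and nine confounders.** Take (6) with $s=(1,2,3,4,5,4,3,2,1)$, so that the confounders are a level and four seasonal harmonics. The nine-factor model has 84 free parameters for 78 covariances. Row deletion would require 19 treatments, and the Ledermann bound 14.

Here $h=1/60>0$, so Theorem 4 gives $b_9(e_j)=\sum_n\rho_n/12=47/90$ for every $j$. Each effect lies within $0.73\,\sigma_{y|t}\mathcal R$ of its naive estimate.

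## 8 Discussion

Bounding confounding bias and identifying the confounder model are different tasks. Three treatments beyond the number of confounders can bound every effect, and for $m\ge2$ two never can. Between this threshold and the Ledermann bound, the answer depends on the covariance of the treatments. There, Proposition 2 and Theorems 2 and 3 give conditions that can be checked on that covariance.

The results have limits. The open set in Theorem 1(c) may be small, and we do not claim that it is typical of applications. As in earlier work, the limit $m$ is a substantive assumption: if $\Sigma$ fits $m-1$ factors, the spare confounder can act on any single treatment, and no effect is bounded. Our statements also concern the population. The bounds (4) and (5) are locally Lipschitz in $\Sigma$ wherever their hypotheses hold, so their plug-in estimates are root-$n$ consistent, but we have not developed confidence intervals. Choosing the points $z_i$ to minimize (5) is another natural problem.

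## A Theory

Throughout, $r=k-m$ and $[k]=\{1,\dots,k\}$. We use two known facts.

**(PF)** Let $M$ be positive semidefinite with nonpositive off-diagonal entries, and suppose that its nonzero entries form a connected graph. Then $\ker M$ is either zero or spanned by a strictly positive vector. This is the Perron–Frobenius theorem applied to $\alpha I-M$ for large $\alpha$.

**(Dim)** For $k>m$, the set of matrices $BB^\top+\Lambda$ has dimension $\min\{d,\binom{k+1}2\}$, where $d=k(m+1)-\binom m2$ (Drton et al., 2007, Theorem 2). Moreover, $d\le\binom{k+1}2$ if and only if $\binom r2\ge m$.

Reversing the sign of a treatment conjugates $A$ and its completions by a diagonal sign matrix. This changes neither the bounded effects nor the positive triples.

### A.1 Proof of Proposition 1

We have $\Sigma_{u|t}=(I+B^\top\Lambda^{-1}B)^{-1}$ and $\mu_{u|t}=\Sigma_{u|t}B^\top\Lambda^{-1}t$. By the Woodbury identity, the squared norm in (2) is

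$$c^\top\Lambda^{-1}B\,\Sigma_{u|t}B^\top\Lambda^{-1}c=c^\top(\Lambda^{-1}-\Sigma^{-1})c .$$

This also shows that $\Lambda^{-1}-\Sigma^{-1}\in\mathcal M_m(A)$.

Conversely, let $M\in\mathcal M_m(A)$. Then $\Sigma^{-1}+M$ is diagonal and positive definite, and we call it $\Lambda^{-1}$. Since $\Lambda^{-1}\succeq\Sigma^{-1}$, the matrix $\Sigma-\Lambda=\Sigma M\Lambda$ is positive semidefinite. It has the same rank as $M$, so it equals $BB^\top$ for some $k\times m$ matrix $B$. ∎

### A.2 Regular Completions

Let $N$ be positive semidefinite with nullity $q$, and let the columns of $V$ be a basis of its kernel. Call $N$ *regular* if $e\mapsto V^\top\operatorname{diag}(e)V$ maps onto the symmetric $q\times q$ matrices. Equivalently, the outer products of the rows of $V$ span that space. This is a transversality condition of the kind used by Colin de Verdière (1990).

The positive semidefinite matrices of nullity $q$ form a manifold whose tangent space at $N$ is $\{X:V^\top XV=0\}$. Regularity says that this space and the diagonal matrices together span all symmetric matrices. Thus $N$ is regular exactly when $\operatorname{off}$, restricted to the manifold, is a submersion at $N$.

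**Lemma 1.** *Let $S\subsetneq[k]$, and let $N$ be a regular completion of $A_S$ with nullity $q\ge r$. For all large $\delta$ there is $M^\delta\in\mathcal M_m(A)$ with $M^\delta_{jj}=\delta$ for $j\notin S$, and $M^\delta_S\to N$ as $\delta\to\infty$. In particular, every effect outside $S$ is unbounded. This last conclusion also holds for every $A'$ sufficiently close to $A$.*

*Proof.* The submersion has a continuous local right inverse $\phi$ with $\phi(A_S)=N$. Its values near $A_S$ are regular of nullity $q$.

For large $\delta$, the matrix $G=\delta I+A_{S^c}$ is positive definite, and $E=A_{S,S^c}G^{-1}A_{S^c,S}$ tends to zero. Give $M^\delta$ the diagonal blocks $\phi(A_S-\operatorname{off}(E))+E$ and $G$, and the off-diagonal block $A_{S,S^c}$. Then $\operatorname{off}(M^\delta)=A$. The Schur complement of $G$ is $\phi(A_S-\operatorname{off}(E))$, so $M^\delta$ is positive semidefinite with nullity $q$.

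For $A'$ near $A$, apply the same argument to $\phi(A'_S)$. ∎

**Lemma 2.** *If $S$ is a positive triple, then $(w_Sw_S^\top)_S$ is a regular completion of $A_S$ with nullity two.*

*Proof.* Regard $w=w_S$ as a vector in $\mathbb R^3$. If $V^\top\operatorname{diag}(e)V=0$, then $\operatorname{diag}(e)=wg^\top+gw^\top$ for some $g$. The off-diagonal entries give $g_a/w_a=-g_b/w_b$ for all three pairs, so $g=0$ and $e=0$. The map is therefore injective between two spaces of dimension three, and hence onto. ∎

**Lemma 3.** *If $k>m$ and $\binom r2<m$, then for almost every $(B,\Lambda)$, every completion of every $A_S$ is regular.*

*Proof.* A completion that is not regular makes $A_S$ a critical value of $\operatorname{off}$ on one of finitely many manifolds. By Sard's theorem, such $A$ form a null set.

By (Dim), the polynomial map $(B,\Lambda)\mapsto\Sigma$ has a surjective differential somewhere, and hence almost everywhere. The map $\Sigma\mapsto A$ is a submersion. The preimage of a null set under the composite map is therefore null. ∎

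### A.3 Proof of Proposition 2

Let $\mathcal H_j$ be the set of positive definite matrices $L+\Lambda$ in which $L\succeq0$ has rank at most $m$ and $\Lambda$ is nonnegative diagonal with $\Lambda_{jj}=0$.

In such a decomposition, $\Sigma$ and $L$ have the same $j$th column. The Schur complement of $\Sigma_{jj}$ in $\Sigma$ is then $\Lambda_{-j}$ plus the Schur complement of $L_{jj}$ in $L$, and the latter has rank one less than $L$. Conversely, a decomposition of $\operatorname{Var}(T_{-j}\mid T_j)$ with $m-1$ factors gives one of $\Sigma$, by padding with zeros and adding $\Sigma e_je_j^\top\Sigma/\Sigma_{jj}$. The hypothesis of the proposition is thus equivalent to $\Sigma\notin\mathcal H_j$.

Suppose that effect $j$ is unbounded. Since $M_{jj}=\Lambda_{jj}^{-1}-(\Sigma^{-1})_{jj}$, there are decompositions $\Sigma=L+\Lambda$ with $\Lambda_{jj}\to0$. Both summands lie between $0$ and $\Sigma$, so a subsequence converges. The limit shows that $\Sigma\in\mathcal H_j$. This proves the first claim.

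For the converse, suppose first that $\binom r2\ge m$. The set $\mathcal H_j$ is semialgebraic of dimension at most $d-1$. By (Dim), some polynomial vanishes on $\mathcal H_j$ but not on the whole model. Hence $\Sigma\notin\mathcal H_j$ for almost every $(B,\Lambda)$, and the converse holds. In particular, all effects are then bounded almost everywhere.

Suppose next that $\binom r2<m$ and $\Sigma\in\mathcal H_j$. Let $S=\{i:\Lambda_{ii}>0\}$ in a corresponding decomposition. Then $j\notin S$, and $S$ is nonempty because $\operatorname{rank}L<k$. Taking Schur complements at each index outside $S$ gives

$$\big((\Sigma^{-1})_S\big)^{-1}=L'+\Lambda_S,$$

where $L'\succeq0$ has nullity at least $r$. As in A.1, $\Lambda_S^{-1}-(\Sigma^{-1})_S$ is a completion of $A_S$ with nullity at least $r$. Outside the null set of Lemma 3 it is regular, and effect $j$ is unbounded by Lemma 1. ∎

### A.4 Proof of Theorem 2

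*Signs.* If a set $C$ contains no positive triple, signs can be chosen so that $A_{ab}<0$ for all distinct $a,b\in C$. Indeed, make the entries in one row negative, and the condition on triples forces the rest. If $[k]$ contained no positive triple, (PF) would give every completion nullity at most one, contradicting $k=m+2$. So positive triples exist.

Among any four treatments, the product of the four triple products is a square. The number of positive triples among them is therefore even. Hence there are at least two positive triples, and $|J|\le2$.

*Lower bounds.* Apply Lemmas 1 and 2 to each positive triple. This shows that every effect outside $J$ is unbounded. It also shows that $b_m(c)\ge(w_S^\top c)^2$ whenever $c$ is supported on $J$ and $S$ is positive.

*An energy inequality.* Fix $j\in J$ and let $C=[k]\setminus\{j\}$. This set contains no positive triple, so we may assume that $A_{ab}<0$ on $C$. Let $M\in\mathcal M_m(A)$. The matrix $M_C$ has order $m+1$, so it is singular. By (PF), its kernel is spanned by a positive vector $v$. Thus $\operatorname{rank}M_C=m=\operatorname{rank}M$. Since $M\succeq0$, the vector $v$ padded with a zero lies in $\ker M$, so

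$$\sum_{a\in C}A_{ja}v_a=0. \tag{8}$$

Write $M=WW^\top$ with $W$ of size $k\times m$. The rows indexed by $C$ span $\mathbb R^m$, so $W^\top c$ is a combination of them, with coefficients $u\in\mathbb R^C$. Put $g=(Mc)_C=M_Cu$. Then $c^\top Mc=u^\top M_Cu=g^\top u$ and $\sum_av_ag_a=0$.

Set $\varphi_a=u_a/v_a$ and $\kappa_{ab}=-A_{ab}v_av_b>0$. Since $M_Cv=0$,

$$c^\top Mc=\sum_{a<b}\kappa_{ab}(\varphi_a-\varphi_b)^2 .$$

Let $F$ be any antisymmetric array on $C$ with $\sum_bF_{ab}=v_ag_a$. Then we also have $c^\top Mc=g^\top u=\sum_{a<b}F_{ab}(\varphi_a-\varphi_b)$. The Cauchy–Schwarz inequality gives

$$c^\top Mc\le\sum_{a<b}F_{ab}^2/\kappa_{ab}. \tag{9}$$

This is Thomson's principle for electrical networks (Doyle and Snell, 1984). It remains to choose $F$. In both cases below, entries not specified directly or by antisymmetry are zero.

*The case $J=\{j\}$.* Take $c=e_j$, so that $g_a=A_{ja}\ne0$. Let $Q=\sum_{g_a>0}v_ag_a$. Put $p_a=v_ag_a/Q$ when $g_a>0$, and $q_b=-v_bg_b/Q$ when $g_b<0$. By (8), both are probability vectors.

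For $g_a>0>g_b$, set $F_{ab}=Qp_aq_b$. This array has the required row sums, and (9) becomes

$$M_{jj}\le\sum_{g_a>0>g_b}p_aq_b\,\frac{A_{ja}A_{jb}}{A_{ab}}.$$

Each triple $\{j,a,b\}$ in the sum is positive, so the right side is an average of terms in (4).

*The case $J=\{i,j\}$.* For distinct $a,b\in C\setminus\{i\}$, the triple $\{j,a,b\}$ is not positive, so $A_{ja}$ and $A_{jb}$ have the same sign. By (8), $A_{ji}$ has the opposite sign. Hence every $S_a=\{i,j,a\}$ is positive, and the weights $\pi_a=-A_{ja}v_a/(A_{ji}v_i)$, for $a\in C\setminus\{i\}$, form a probability vector.

Set $F_{ai}=v_ag_a$ for these $a$. The row sum at $i$ is correct because $\sum_av_ag_a=0$. For $c$ supported on $J$,

$$g_a=c_iA_{ai}+c_jA_{aj}=(w_{S_a})_a\,(w_{S_a}^\top c),\qquad (w_{S_a})_a^2=A_{ai}A_{aj}/A_{ij}.$$

Substituting in (9) gives $c^\top Mc\le\sum_a\pi_a(w_{S_a}^\top c)^2$, which is again an average of terms in (4). ∎

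### A.5 Proof of Theorem 3

**Lemma 4.** *If $M\succeq0$ and $D$ is a matrix of squared Euclidean distances, then $x^*(M\circ D)x\le0$ for every complex $x\in\ker M$. In particular, $M\circ D$ has at most $\operatorname{rank}M$ positive eigenvalues.*

*Proof.* By summing over coordinates, it suffices to treat scalar $z_i$. With $Z=\operatorname{diag}(z)$,

$$M\circ D=Z^2M+MZ^2-2ZMZ .$$

If $Mx=0$, then $x^*(M\circ D)x=-2(Zx)^*M(Zx)\le0$. ∎

This double commutator identity is familiar from sum rules in spectral theory (see Harrell and Stubbe, 1997).

(a) Take any $M\in\mathcal M_m(A)$. The numerator in (5) is nonnegative because the matrix in it has trace zero, so we may assume that $M_{jj}>0$. The Schur complement $N=M_{-j}-aa^\top/M_{jj}$ is positive semidefinite of rank at most $m-1$. By Lemma 4, $\lambda_m(N\circ D_{-j})\le0$. Weyl's inequality gives

$$\lambda_m(H_{-j})\le\lambda_m(N\circ D_{-j})+\frac{\lambda_1\big((aa^\top)\circ D_{-j}\big)}{M_{jj}},$$

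and (5) follows.

(b) Let $P$ be spanned by $m$ orthonormal eigenvectors of $H$ with positive eigenvalues. The space $P\oplus\mathbb Cf$ has dimension $m+1$, so it contains a nonzero vector $x=\alpha f+y\in\ker M$, with $y\in P$. By Lemma 4, $0\ge x^*Hx=y^*Hy$, which forces $y=0$. Thus $Mf=0$, and this determines the diagonal of $M$ as stated. ∎

### A.6 Proofs of Theorem 4 and Proposition 3

For $n\in\mathbb Z$, let $f_n\in\mathbb C^k$ have entries $k^{-1/2}\exp(\mathrm i\,\omega_n\theta_j)$. Then $f_{n+k}=f_n$, and $f_1,\dots,f_k$ is an orthonormal basis. The symmetry of $s$ gives $L=\sum_{n=1}^ms_nf_nf_n^*$. Hence $M^\circ=\sum_{n=1}^k\rho_nf_nf_n^*$, where we set $\rho_{m+1}=\cdots=\rho_k=0$ and extend $\rho$ with period $k$.

*Proof of Theorem 4.* Take the points $z_j=(\cos\theta_j,\sin\theta_j)$, so that $D_{jl}=2-2\cos(\theta_j-\theta_l)$. Let $Z=\operatorname{diag}(e^{\mathrm i\theta_j})$. For any matrix $X$,

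$$X\circ D=2X-ZXZ^*-Z^*XZ,$$

and so $\|X\circ D\|\le4\|X\|$. Since $Zf_n=f_{n+1}$,

$$H^\circ:=A^\circ\circ D=M^\circ\circ D=\sum_{n=1}^k(2\rho_n-\rho_{n-1}-\rho_{n+1})f_nf_n^*.$$

Thus $H^\circ\succeq hI$ on $P=\operatorname{span}(f_1,\dots,f_m)$. Because $k\ge m+3$, we have $\rho_{m+1}=\rho_{m+2}=\rho_{m+3}=0$. The vector $f=f_{m+2}$ therefore satisfies $H^\circ f=0$ and $M^\circ f=0$. Theorem 3(b) now gives uniqueness.

For (7), let $M\in\mathcal M_m(A)$. As before, choose a nonzero $x=\alpha f+y\in\ker M$ with $y\in P$. By Lemma 4,

$$0\ge x^*(A\circ D)x\ge h\|y\|^2-4\eta\,(|\alpha|^2+\|y\|^2).$$

Since $k\ge4$, we have $4\eta\le h/20$. Hence $\alpha\ne0$, and we may take $\alpha=1$. Then

$$\|y\|^2\le\frac{4\eta}{h-4\eta}\le\frac{5\eta}h\le\frac1{4k}.$$

Every entry of $f$ has modulus $k^{-1/2}$, so $|x_j|\ge1/(2\sqrt k)$ for all $j$. Also $\|x\|^2\le17/16$.

Write $M=M^\circ+(A-A^\circ)+\operatorname{diag}(e)$. The equation $Mx=0$ reads

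$$e_jx_j=-\big(M^\circ y+(A-A^\circ)x\big)_j .$$

We have $\|M^\circ\|<1$. Since $h\le2$, we also have $\eta h\le1/20$, and therefore $\eta\|x\|\le\tfrac14\sqrt{\eta/h}$. It follows that

$$|e_j|\le2\sqrt k\,\big(\sqrt5+\tfrac14\big)\sqrt{\eta/h}\le5\sqrt{k\eta/h}.$$

Adding $\|A-A^\circ\|=\eta\le\sqrt{k\eta/h}$ proves (7). ∎

*Proof of Proposition 3.* Here $M^\circ=\rho_1(I-VV^\top)$, where $V$ is a real $k\times r$ matrix with orthonormal columns that span the same complex space as $f_{m+1},\dots,f_k$.

Fix $j$ and $0\le u<1$. Let $W$ be diagonal with $W_{ll}=1-u\cos\{r(\theta_l-\theta_j)\}>0$. Then $Wf_n-f_n$ is a combination of $f_{n-r}$ and $f_{n+r}$. The assumption $k\le2m$ means that $2r\le k$. So for $m<n\le k$, both of these vectors are orthogonal to $f_{m+1},\dots,f_k$. Hence $V^\top WV=I$, and $W^{1/2}VV^\top W^{1/2}$ is an orthogonal projection of rank $r$.

It follows that $\rho_1(W^{-1}-VV^\top)$ is a completion of $A^\circ$ of rank $m$. Its $j$th diagonal entry diverges as $u\to1$. ∎

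### A.7 Proof of Theorem 1

(a) If $k\le m$, then $A+\delta I\in\mathcal M_m(A)$ for all large $\delta$. If $k=m+1$, apply Lemma 1 with $S=\{i\}$ and $N=0$, for each $i$. This argument shows more generally that any $A$ of order at least two has an unbounded set of singular completions.

(b) For almost every $(B,\Lambda)$, no off-diagonal entry of $A$ vanishes, because each is a nonzero rational function of the parameters. Theorem 2 then allows at most two bounded effects.

Suppose that $A_{12}>0$ and that all other entries above the diagonal are negative. The positive triples are then the sets $\{1,2,a\}$, so $J=\{1,2\}$. By Lemmas 1 and 2, such an $A$ has a completion $M$ of rank $m$. It therefore arises from the model with $\Sigma^{-1}=\Lambda^{-1}-M$ for small $\Lambda$. The sign pattern is an open condition, which gives the required open set.

It remains to show that some effect is unbounded when $A$ may have zero entries. Consider the graph of the nonzero entries of $A$.

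If the graph is disconnected, split $A$ into two diagonal blocks. Each block has a singular completion, obtained by subtracting its least eigenvalue times the identity. The larger block has order at least two, so by (a) it has an unbounded set of singular completions. The direct sums form an unbounded subset of $\mathcal M_m(A)$.

If the graph is connected, choose signs so that $A$ is negative on a spanning tree. Some entry must then be positive, since otherwise (PF) would rule out nullity two. Hence there is a cycle along which the product of the entries $-A_{ab}$ is negative. Call such a cycle *odd*. A chord splits an odd cycle into two shorter cycles, one of which is odd. So a shortest odd cycle has no chord. Let $S$ be its vertex set.

We claim that $A_S$ has a regular completion of nullity two, and that if $|S|\ge4$, one diagonal entry can be any $\delta>0$. For $|S|=3$ this is Lemma 2.

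For $|S|\ge4$, take $a\in S$ with neighbours $p$ and $q$, and let $g=A_{S\setminus\{a\},a}$. The matrix $A_{S\setminus\{a\}}-\operatorname{off}(gg^\top)/\delta$ has the new entry $-A_{ap}A_{aq}/\delta$ at $(p,q)$. Its graph is therefore a chordless odd cycle of length $|S|-1$. By induction, it has a regular completion $N'$ of nullity two. Then

$$N=\begin{pmatrix}\delta&g^\top\\ g&N'+gg^\top/\delta\end{pmatrix}$$

is a completion of $A_S$ with kernel $\{(-g^\top v/\delta,\,v):v\in\ker N'\}$. A basis of this kernel is obtained by adding a row to a basis of $\ker N'$, so $N$ is regular. This proves the claim.

If $S\ne[k]$, Lemma 1 gives an unbounded effect. If $S=[k]$, then $|S|\ge4$, and we let $\delta\to\infty$.

(c) The spectrum $\rho_n=n(m+1-n)/(m+1)^2$ is symmetric and strictly concave, and it lies in $(0,1)$ for $1\le n\le m$. The set of $(B,\Lambda)$ with $\|A-A^\circ\|<h/(20k)$ is open and contains the model (6). All effects are bounded on it by Theorem 4.

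(d) The case $\binom r2\ge m$ was proved in A.3. Now let $\binom r2<m$, which is equivalent to $\binom{r+1}2\le k-1$.

By Lemma 3, for almost every $(B,\Lambda)$ the matrix $\Lambda^{-1}-\Sigma^{-1}$ is regular of nullity $r$. The fibre of $\operatorname{off}$ through it is then locally a manifold of dimension

$$\binom{k+1}2-\binom{r+1}2-\binom k2=m-\binom r2 .$$

To construct the open set, choose $V\in\mathbb R^{k\times(r+1)}$ with nonzero rows $v_1,\dots,v_k$ and the following property. For each $j$, the matrices $v_iv_i^\top$ with $i\ne j$, together with the matrices $v_jg^\top+gv_j^\top$ with $g\in\mathbb R^{r+1}$, span all symmetric matrices of order $r+1$.

For each $j$ this is a Zariski-open condition. It is nonempty: take $v_j=e_{r+1}$, and choose the other $k-1\ge\binom{r+1}2$ rows in $v_j^\perp$ so that their outer products span the symmetric forms on that space. Hence some $V$ satisfies all $k$ conditions. Condition $j$ says that the projections of the other rows onto $v_j^\perp$ have spanning outer products. In particular, $V$ has full column rank.

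Let $M$ be one half of the orthogonal projection whose kernel is the column space of $V$. It has rank $m-1$, and it arises from the model with $\Lambda=I$ and $\Sigma=(I-M)^{-1}$. Since $M\succeq0$,

$$\ker M_{-j}=\{(Vx)_{-j}:x\perp v_j\}.$$

By the choice of $V$, each $M_{-j}$ is regular of nullity $r$. Lemma 1, applied with $S=[k]\setminus\{j\}$ for each $j$, shows that no effect is bounded for any $A$ near $\operatorname{off}(M)$. The corresponding set of $(B,\Lambda)$ is open and nonempty. ∎

### A.8 Proof of Proposition 4

After an invertible linear transformation of $U$, which leaves the norm in (2) unchanged, we may assume that $\Sigma_{u|t}=I$. By Bayes' rule,

$$\log p(t\mid u)=\log p(t)-\tfrac12\|\mu_{u|t}\|^2+u^\top\mu_{u|t}+\text{a function of }u .$$

Conditional independence means that this is affine in $t\in\{0,1\}^k$ for almost every $u$. The density of $U$ is positive, so this holds exactly when both $\mu_{u|t}$ and $\log p(t)-\frac12\|\mu_{u|t}\|^2$ are affine in $t$.

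Write $\mu_{u|t}=\mu_0+W^\top t$, with $W$ of size $k\times m$. Since $t_i^2=t_i$, the second condition says that $\log p(t)$ is an affine function plus $\sum_{i<j}(WW^\top)_{ij}t_it_j$. Hence the conditional log odds ratios are constant, and $A=\operatorname{off}(WW^\top)$. The squared norm in (2) is $c^\top WW^\top c$.

Conversely, let $M=WW^\top\in\mathcal M_m(A)$. Draw $T$ from $p$, and then draw $U$ from $N(W^\top T,I)$. Both affine conditions hold, so the treatments are independent given $U$, and the squared norm in (2) is $c^\top Mc$. ∎
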